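\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xn}{x^{\natural}}
\DeclareMathOperator{\dist}{dist}

\title{Randomly Initialized Gradient Descent for Phase Retrieval:\\ A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the recovery of a vector $\xn\in\RR^n$ from $m$ Gaussian quadratic measurements $y_i=(a_i^\top\xn)^2$. Chen, Chi, Fan and Ma showed that gradient descent on the least squares loss, started at random and run with a constant stepsize, reaches accuracy $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations once $m\gtrsim n\log^{13}m$.

We give a short, self-contained proof of their theorem, which needs only $m\gtrsim n\log^7m$. The idea is to treat two scalars per iteration as free parameters. With these frozen, the remaining recursion is stable, and a union bound over their values handles their dependence on the data. The escape from the saddle points then follows from an induction on two inequalities.
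\end{abstract}

\tableofcontents

\section{Introduction}

Imagine that a vector $\xn\in\RR^n$ is observed only through the numbers
\[
y_i=(a_i^\top\xn)^2,\qquad 1\le i\le m,
\]
where the vectors $a_i\sim\mathcal N(0,I_n)$ are independent and known. This is the Gaussian model of real \emph{phase retrieval}. The data cannot tell $\xn$ from $-\xn$, so errors are measured by $\dist(x,\xn):=\min_\pm\|x\pm\xn\|$. Why should a local search that starts with almost no information find $\xn$ quickly?

\subsection{Least squares and gradient descent}

The algorithm under study, gradient descent (GD) or Wirtinger flow \cite{CLS15}, is
\begin{equation}\label{eq:GD}
x^{t+1}=x^t-\eta\nabla f(x^t),\qquad f(x):=\frac1{4m}\sum_{i=1}^m\big[(a_i^\top x)^2-y_i\big]^2 .
\end{equation}
Two things make it hard to analyze from a random start. First, the curvature of $f$ can be of order $n$. To justify a constant stepsize, one wants the iterates to be \emph{incoherent}, meaning that $\max_i|a_i^\top x^t|$ is small. Second, the initial correlation with $\xn$ is only about $n^{-1/2}$, so the sampling error along $\xn$ must be controlled at that scale. Both tasks are complicated by the dependence of $x^t$ on the data.

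\subsection{A shorter proof?}

Chen, Chi, Fan and Ma \cite{CCFM19} overcame these difficulties by comparing GD with three families of auxiliary runs: one omits a sample, one resamples signs, and one does both. Their induction carries six hypotheses, including a bound on a second-order difference of four trajectories. A second induction takes over when the correlation has grown, and local convergence is imported from \cite{MWCC20}. Our aim is to reach the same conclusions with much less machinery.

\subsection{Main findings}

Below, $\|\cdot\|$ is the Euclidean or operator norm. Constants hidden in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the stepsize constant $c$ and on nothing else.

\begin{theorem}\label{thm:intro}
Let $\|\xn\|=1$, fix $\eta=c\in(0,10^{-3}]$, and draw $x^0\sim\mathcal N(0,n^{-1}I_n)$ independently of the data. If $m\ge Cn\log^7m$ for a large enough $C=C(c)$, then there is $T_0\lesssim\log n$ such that, with probability tending to one as $n\to\infty$,
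\[
\dist(x^t,\xn)\le\tfrac12(1-\eta/2)^{t-T_0}\qquad\text{for all }t\ge T_0 .
\]
\end{theorem}

The full statement is Theorem~\ref{thm:main}, which implies Theorems 1--3 of \cite{CCFM19}. Its proof has the following features.
\begin{itemize}
\item \emph{No second-order differences.} Omitting a sample and exploiting signs become two separate short arguments. They are never combined.
\item \emph{One induction for the escape.} Two inequalities take GD from the initial point to a region of contraction, with no intermediate phases.
\item \emph{Textbook inputs only.} We use nets and the tail bounds listed in Appendix~\ref{app:prelim}. Local convergence is proved here as well.
\end{itemize}

\section{Why does freezing two scalars help?}

This section gives motivation; the proof is in Section~\ref{sec:analysis}. Take $\xn=e_1$ and write $x=(x_\parallel,x_\perp)\in\RR\times\RR^{n-1}$.

\subsection{Population dynamics}

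The expected loss $F=\EE f$ has gradient
\begin{equation}\label{eq:pop}
\nabla F(x)=(3\|x\|^2-1)x-2x_\parallel e_1 .
\end{equation}
Thus a population step multiplies $x_\perp$ by $\lambda=1+\eta(1-3\|x\|^2)$ and $x_\parallel$ by $\lambda+2\eta$. A trajectory that starts near the unit sphere keeps $\|x\|^2\ge1/3$, and hence $\lambda\le1$. So only the first coordinate can grow, and it gains on the others at a fixed rate.

\subsection{The finite-sample obstacle}

The usual way to bound $a_l^\top x^t$ is to rerun GD without sample $l$ and to show that the two runs stay within about $n^{-1/2}$ of each other. Ignoring logarithms, the omission changes each step by $\sqrt n/m$. However, the dynamics magnify the first coordinate by about $\sqrt n$, and they can do the same to a perturbation. The resulting bound $n/m$ is far too weak when $m$ is nearly linear in $n$.

\subsection{Key ingredient: controlled sequences}

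Suppose the values of $x^t_\parallel$ and of the multiplier $\lambda$ were prescribed in advance for every $t$. The update of $x^t_\perp$ would then be multiplication by a number essentially at most one, plus a sampling error with a small Lipschitz constant. Perturbations of this recursion merely add up, so the crude leave-one-out estimate suffices. If the prescribed first coordinates are all zero, the recursion also ignores the signs of the $a_{i,1}$. Hoeffding's inequality then bounds the sampling error along $e_1$ by about $m^{-1/2}$.

The true scalars do depend on the data. But only $O(\log m)$ of them matter, so we can afford to treat \emph{all} their possible values at once.

\section{Related work}

Convergence of Wirtinger flow from a spectral initialization was proved in \cite{CLS15}, and our local step uses the regularity-condition argument of that paper. Truncated gradients were used as an algorithmic device in \cite{CC17}; here clipping occurs only in the analysis. The leave-one-out proof of incoherence for GD comes from \cite{MWCC20}, as does the observation that it is no longer needed once the error is polynomially small. See \cite{ZB18} for an earlier leave-one-out analysis of an iterative method.

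The closest work is \cite{CCFM19}. Besides the theorem itself, we take from it the split into signal and orthogonal components, and the insight that the signs of the $a_{i,1}$ provide the cancellation needed along the signal. Related auxiliary sequences have been used for the EM algorithm \cite{WZ21} and for alternating least squares \cite{LS22}.

Several later papers treat random initialization in other settings. Han \cite{Han25} develops a long-time theory for general designs, and proves universality for phase retrieval in the regime $m\gg n^2$. Kova\v{c}evi\'c et al.\ \cite{KJW26} obtain linear sample size for a truncated activation and a small initialization. Chen, Shen and Xu \cite{CSX26} find sharp thresholds for randomly initialized approximate message passing (AMP). These results concern a different sample regime, loss or algorithm from Theorem~\ref{thm:main}.

Our union bound has precedents too. Uniform concentration over a few data-dependent coefficients is central to the AMP analyses of \cite{LW22,LFW23}, and auxiliary sequences indexed by a net of directions appear in \cite{SZ24}. Comparing two trajectories whose difference is dominated by an unstable direction is a standard device, used for saddle escape in \cite{JGN17}. The step that appears to be new is to index the auxiliary sequences by the scalars that drive GD, so that the instability is removed before any sample is left out.

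\section{Analysis}\label{sec:analysis}

We prove the following statement, in which only the direction of $x^0$ has to be independent of the data.

\begin{theorem}\label{thm:main}
For each $c\in(0,10^{-3}]$ there is $C>0$ with the following property. Let $m,n\ge2$ satisfy $m\ge Cn\log^7m$. Fix $\xn\ne0$, let $a_1,\dots,a_m$ be i.i.d.\ $\mathcal N(0,I_n)$, and set $\eta=c/\|\xn\|^2$. Let $u$ be a unit vector, independent of $\{a_i\}$, with
\[
|\langle u,\xn\rangle|\ge\frac{\|\xn\|}{2\sqrt{n\log n}} .
\]
There is a deterministic $T_0\le\lceil 2c^{-1}\log(10\sqrt{n\log n})\rceil$ such that, with probability $1-O(m^{-10})$, the following hold for the iterates \eqref{eq:GD} from every $x^0=\rho\|\xn\|u$ with $\rho\in[2/3,4/3]$.
\begin{enumerate}
\item For all $t\ge T_0$,
\[
\dist(x^t,\xn)\le\tfrac12(1-c/2)^{t-T_0}\|\xn\| .
\]
\item For all $t\ge0$, with $P$ the orthogonal projection onto the span of $\xn$,
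\[
\|Px^t\|\ge\frac{(1+c/2)^t}{12\sqrt{n\log n}}\,\|x^t-Px^t\| .
\]
\end{enumerate}
\end{theorem}

Let us spell out how this gives the earlier statements.
\begin{itemize}
\item Theorem 2 of \cite{CCFM19} assumes $m\ge Cn\log^{13}m$ and an independent $x^0$ with $|\langle x^0,\xn\rangle|\ge\|\xn\|^2/\sqrt{n\log n}$ and $|\rho-1|\le1/\log n$. These imply our hypotheses when $n\ge21$. For smaller $n$, its failure probability $O(m^2e^{-1.5n})+O(m^{-9})$ makes it vacuous.
\item That theorem has a small constant $\gamma$ in place of our $1/2$. Any $\gamma\in(0,1/2]$ is obtained by taking $T_\gamma=T_0+\lceil2c^{-1}\log(1/(2\gamma))\rceil$. Its growth factor for the ratio of the two components is $1+c_1\eta^2$ when $\|\xn\|=1$, and ours is $1+\eta/2$.
\item A uniformly random direction $u$ is admissible with probability $1-O(1/\sqrt{\log n})$. By Chebyshev's inequality, a Gaussian $x^0$ has admissible length with probability $1-O(1/n)$, which gives Theorem~\ref{thm:intro}. The same is true of the data-dependent length $(m^{-1}\sum_iy_i)^{1/2}$, which gives Theorem 3 of \cite{CCFM19}.
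\end{itemize}

We now prove Theorem~\ref{thm:main}. Condition on $u$. By scaling, rotation and a change of the sign of $\xn$, we may assume $\xn=e_1$, $\eta=c$ and $u_\parallel>0$. Set
\begin{equation}\label{eq:param}
T:=\lceil4\eta^{-1}\log m\rceil,\qquad\delta:=1/T,\qquad L:=4\sqrt{T\log m},\qquad\mu:=8L .
\end{equation}
Then $\delta\le0.01$ and $T\asymp L\asymp\mu\asymp\log m$. Taking $C$ large makes $m$ as large as we wish. For any prescribed absolute constant $C_0$, it also ensures
\begin{equation}\label{eq:sample}
m\ge C_0\,\delta^{-2}\mu^4\,n\log m\qquad\text{and}\qquad\frac{\mu^3}{\sqrt m}\le\frac1{16\sqrt{n\log n}} .
\end{equation}

\subsection{Outline of the proof}

\begin{enumerate}
\item Clip the gradient at level $\mu$, which makes its sampling error $\delta$-Lipschitz (Section~\ref{sec:clip}).
\item Prove incoherence, and a bound on the error along $e_1$, for all controlled sequences at once (Section~\ref{sec:control}). Everything after this is deterministic.
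\item Show that clipped GD approaches $e_1$ (Section~\ref{sec:stage1}), then contracts, and in fact coincides with GD (Section~\ref{sec:stage2}).
\end{enumerate}

\subsection{Dynamics of the clipped iteration}\label{sec:clip}

Let $h(s):=\min\{s^2,\mu^2\}$ and $\psi(s):=3\int_0^sh$, so that $\psi(s)=s^3$ for $|s|\le\mu$. Define
\[
\phi_i(x):=\psi(a_i^\top x)-h(a_{i,1})\,a_i^\top x,\qquad
G(x):=\frac1m\sum_{i=1}^m\phi_i(x)a_i,\qquad r:=G-\nabla F .
\]
Since $\psi(s)/s$ and $h(s)$ both lie in $[0,3\mu^2]$, we have
\begin{equation}\label{eq:phi}
|\phi_i(x)|\le3\mu^2|a_i^\top x| .
\end{equation}
Also, by construction,
\begin{equation}\label{eq:agree}
G(x)=\nabla f(x)\qquad\text{if }|a_{i,1}|\le\mu\text{ and }|a_i^\top x|\le\mu\text{ for all }i .
\end{equation}
The Jacobians of $G$ and $\nabla F$ are $3M(x)-M(e_1)$ and $3\bar M(x)-\bar M(e_1)$, where
\[
M(x):=\frac1m\sum_{i=1}^mh(a_i^\top x)a_ia_i^\top,\qquad
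\bar M(x):=\EE\big[(a_1^\top x)^2a_1a_1^\top\big]=\|x\|^2I_n+2xx^\top .
\]

\begin{lemma}\label{lem:conc}
The following event $\cE$ has probability $1-O(m^{-10})$:
\[
\max_i|a_{i,1}|\le L,\qquad 3\mu^2\max_i\|a_i\|^2\le\delta m,\qquad\sup_{\|x\|\le3}\|M(x)-\bar M(x)\|\le\delta/4 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:conc}.\end{proof}

On $\cE$ we therefore have $\|a_i\|\le\sqrt m$ for all $i$, and
\begin{equation}\label{eq:lip}
r\text{ is $\delta$-Lipschitz on }\{\|x\|\le3\},\qquad r(0)=r(e_1)=0 .
\end{equation}
Property \eqref{eq:lip} alone yields an invariant shell and a region of contraction.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:lip} and write $x^+:=x-\eta G(x)$.
\begin{itemize}
\item[(a)] If $\sqrt{(1-\delta)/3}\le\|x\|\le4/3$, then $x^+$ satisfies the same bounds.
\item[(b)] If $\|x-e_1\|\le1/2$, then $\|x^+-e_1\|\le(1-\eta/2)\|x-e_1\|$.
\end{itemize}
\end{lemma}
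\begin{proof}See Appendix~\ref{app:step}.\end{proof}

From now on, $x^t$ denotes the \emph{clipped} iteration $x^{t+1}=x^t-\eta G(x^t)$ with $x^0=\rho u$. Put
\[
\alpha_t:=x^t_\parallel,\qquad\beta_t:=\|x_\perp^t\|,\qquad\lambda_t:=1+\eta(1-3\|x^t\|^2).
\]
By \eqref{eq:pop},
\begin{equation}\label{eq:dyn}
\alpha_{t+1}=(\lambda_t+2\eta)\alpha_t-\eta\,r_\parallel(x^t),\qquad
x_\perp^{t+1}=\lambda_tx^t_\perp-\eta\,r_\perp(x^t).
\end{equation}
On $\cE$, Lemma~\ref{lem:step}(a) gives, for every $t\ge0$,
\begin{equation}\label{eq:shell}
0.57\le\|x^t\|\le4/3\qquad\text{and}\qquad0\le\lambda_t\le1+\eta\delta .
\end{equation}

\subsection{Controlled sequences}\label{sec:control}

We now replace $\alpha_t$ and $\lambda_t$ in the second recursion of \eqref{eq:dyn} by free parameters $p_t$ and $q_t$. A \emph{control} is a point
\[
\theta=\big(\rho,(p_t,q_t)_{0\le t<T}\big)\in\Theta:=[2/3,4/3]\times\big([-2,2]\times[0,1+\eta\delta]\big)^T .
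\]
It generates the sequence in $\RR^{n-1}$ given by
\begin{equation}\label{eq:control}
v^0=\rho u_\perp,\qquad v^{t+1}=q_tv^t-\eta\,r_\perp(p_t,v^t).
\end{equation}
Call $\theta$ \emph{equatorial} if all the $p_t$ vanish.

\begin{lemma}\label{lem:control}
With probability $1-O(m^{-10})$, the event $\cE$ occurs and the following hold for all $\theta\in\Theta$ and all $0\le t<T$.
\begin{itemize}
\item[(a)] $\|v^t\|\le2$ and $\max_l|a_l^\top(p_t,v^t)|\le\mu$.
\item[(b)] If $\theta$ is equatorial, then $|r_\parallel(0,v^t)|\le\mu^3/\sqrt m$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

We work on this event for the rest of the section. As the lemma covers every control, we may apply it to controls computed from the data. We use two, both of which lie in $\Theta$ by \eqref{eq:shell}.
\begin{itemize}
\item The choice $(p_t,q_t)=(\alpha_t,\lambda_t)$ generates $v^t=x^t_\perp$. Hence
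\begin{equation}\label{eq:incoh}
\max_l|a_l^\top x^t|\le\mu,\qquad0\le t<T .
\end{equation}
\item The choice $(p_t,q_t)=(0,\lambda_t)$ generates a sequence that we call $z^t$. It has $z^0=x^0_\perp$ and, by \eqref{eq:sample}, for $0\le t<T$,
\begin{equation}\label{eq:z}
z^{t+1}=\lambda_tz^t-\eta\,r_\perp(0,z^t),\qquad\|z^t\|\le2,\qquad|r_\parallel(0,z^t)|\le\frac1{16\sqrt{n\log n}} .
\end{equation}
\end{itemize}

\subsection{Analysis for Stage 1}\label{sec:stage1}

Let $\tau_t:=2\sqrt{n\log n}\,(1-\eta/2)^t$, and let $T_0$ be the first $t$ with $\tau_t\le1/5$. Then $T_0$ obeys the bound in Theorem~\ref{thm:main}. Moreover, $T_0\le T$ and $\tau_{T_0}\ge1/6$.

\subsubsection{Induction hypotheses}

We claim that for $0\le t\le T_0$,
\begin{equation}\label{eq:ind}
\|x_\perp^t-z^t\|\le\alpha_t\qquad\text{and}\qquad\beta_t\le\tau_t\alpha_t .
\end{equation}
Both hold at $t=0$, because $z^0=x_\perp^0$ and $\beta_0\le\rho\le\tau_0\alpha_0$.

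\subsubsection{Induction step}

Assume \eqref{eq:ind} for some $t<T_0$. The second hypothesis and \eqref{eq:shell} give $1/2\le\alpha_t+\beta_t\le2\tau_0\alpha_t$, so $\alpha_t\ge1/(8\sqrt{n\log n})$. By \eqref{eq:z}, it follows that $|r_\parallel(0,z^t)|\le\alpha_t/2$. The first hypothesis and \eqref{eq:lip} give
\[
\|r(x^t)-r(0,z^t)\|\le2\delta\alpha_t ,
\]
and in particular $|r_\parallel(x^t)|\le\alpha_t$. We also have $\|r(x^t)\|\le\delta(\alpha_t+\beta_t)\le6\delta\tau_t\alpha_t$, since $\tau_t>1/5$. Inserting these bounds in \eqref{eq:dyn} and \eqref{eq:z} yields
\begin{align*}
\alpha_{t+1}&\ge(\lambda_t+\eta)\,\alpha_t,\\
\|x_\perp^{t+1}-z^{t+1}\|&\le(\lambda_t+2\eta\delta)\,\alpha_t,\\
\beta_{t+1}&\le(\lambda_t+6\eta\delta)\,\tau_t\alpha_t .
\end{align*}
Because $\delta\le0.01$ and $\lambda_t+\eta\le3/2$,
\[
\lambda_t+6\eta\delta\le\lambda_t+\eta/4\le(1-\eta/2)(\lambda_t+\eta).
\]
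Both inequalities in \eqref{eq:ind} follow at time $t+1$.

\subsection{Analysis for Stage 2}\label{sec:stage2}

\emph{Convergence.} Let $s=\|x^{T_0}\|$, and let $\omega$ be the angle between $x^{T_0}$ and $e_1$. By \eqref{eq:ind} this angle is acute, with $\omega\le\tan\omega\le1/5$. By \eqref{eq:shell},
\[
\|x^{T_0}-e_1\|^2=(s-1)^2+2s(1-\cos\omega)\le0.43^2+\tfrac43\cdot\tfrac1{25}<\tfrac14 .
\]
So Lemma~\ref{lem:step}(b) applies from time $T_0$ on, and
\begin{equation}\label{eq:conv}
\|x^t-e_1\|\le\tfrac12(1-\eta/2)^{t-T_0}\le3\tau_t,\qquad t\ge T_0 .
\end{equation}
This is the first claim of Theorem~\ref{thm:main} for the clipped iteration.

\medskip
\emph{The ratio of the components.} For $t\ge T_0$, \eqref{eq:conv} gives $\alpha_t\ge1/2$ and $\beta_t\le3\tau_t$. Together with \eqref{eq:ind}, this shows $\beta_t\le6\tau_t\alpha_t$ for all $t\ge0$. The second claim follows since $(1-\eta/2)^{-1}\ge1+\eta/2$.

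\medskip
\emph{The clipping is never active.} For $t\ge T$, \eqref{eq:conv} and \eqref{eq:param} give $\|x^t-e_1\|\le3\tau_0m^{-2}\le1/m$. Therefore
\[
|a_l^\top x^t|\le|a_{l,1}|+\|a_l\|/m\le L+1\le\mu\qquad\text{for all }l .
\]
For $t<T$ the same bound is \eqref{eq:incoh}. By \eqref{eq:agree}, $G(x^t)=\nabla f(x^t)$ for every $t$, so the clipped iterates are the iterates of \eqref{eq:GD}. This proves Theorem~\ref{thm:main}.\qed

\section{Discussions}

Along the trajectory, the instability of GD acts through two scalars per step. Taking a union bound over these scalars leaves a stable recursion, for which first-order perturbation bounds are enough. Two questions are left open.
\begin{itemize}
\item \emph{Logarithmic factors.} The exponent $7$ comes from the two conditions in \eqref{eq:sample}, both of which rest on the crude bound $h\le\mu^2$. We have not tried to optimize it. What is the smallest possible exponent?
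\item \emph{Other models.} Lemma~\ref{lem:control} makes little use of the exact form of the loss. It would be interesting to extend the argument to other even link functions, and to low-rank models, where the controls would be small matrices.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

The proofs rely on three standard facts \cite[Chapters 2 and 4]{Ver18}.
\begin{itemize}
\item \emph{Gaussian and Hoeffding bounds.} Let $\xi$ have i.i.d.\ standard Gaussian entries, or i.i.d.\ uniform $\pm1$ entries. For any fixed $w$ and $s>0$,
\begin{equation}\label{eq:tail}
\PP\big(|\xi^\top w|>s\|w\|\big)\le2e^{-s^2/2}.
\end{equation}
\item \emph{Bernstein's inequality.} Let $X_1,\dots,X_m$ be i.i.d.\ with $\EE e^{|X_1|/K}\le2$. For $0\le s\le K$, their average differs from $\EE X_1$ by more than $s$ with probability at most $2\exp(-c_0ms^2/K^2)$, where $c_0>0$ is absolute.
\item \emph{Nets.} A ball of radius $R$ in $\RR^n$ has an $s$-net with at most $(1+2R/s)^n$ points. There is a set $\mathcal W$ of at most $9^n$ unit vectors such that $\|A\|\le2\max_{w\in\mathcal W}|w^\top Aw|$ for all symmetric $A\in\RR^{n\times n}$.
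\end{itemize}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

By \eqref{eq:tail}, all the entries $a_{i,j}$ are at most $5\sqrt{\log m}$ in magnitude, except with probability $2mn\cdot m^{-12.5}\le 2m^{-10}$. With \eqref{eq:param} and \eqref{eq:sample}, this gives the first two bounds in $\cE$.

Fix $x$ with $\|x\|\le3$ and a unit vector $w$. The variables $h(a_i^\top x)(a_i^\top w)^2$ satisfy the hypothesis of Bernstein's inequality with $K=4\mu^2$. So $|w^\top(M(x)-\EE M(x))w|\le\delta/32$, except with probability
\[
2\exp\big(-c_0m\delta^2/(128\mu^2)^2\big)\le2m^{-14n},
\]
where we used \eqref{eq:sample}. Let $x$ range over an $m^{-3}$-net of the ball and $w$ over $\mathcal W$. There are at most $(63m^3)^n\le m^{4n}$ pairs. Hence, with probability $1-O(m^{-10})$, we have $\|M(x)-\EE M(x)\|\le\delta/16$ on the whole net.

The bias from clipping is negligible. Indeed, by Cauchy--Schwarz and \eqref{eq:tail},
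\[
0\le w^\top\big(\bar M(x)-\EE M(x)\big)w\le\EE\big[(a_1^\top x)^2(a_1^\top w)^2\mathbf 1_{\{|a_1^\top x|>\mu\}}\big]\lesssim e^{-\mu^2/36}\le1/m .
\]
Finally, $h$ is $2\mu$-Lipschitz, so $M$ has Lipschitz constant at most $2\mu\max_i\|a_i\|^3\le2\mu m^{3/2}$. The map $\bar M$ is $18$-Lipschitz on the ball. Passing from the net to the ball thus costs $O(1/m)$, and the supremum in $\cE$ is at most $\delta/16+O(1/m)\le\delta/4$.\qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

(a) Let $s=\|x\|$ and $\lambda=1+\eta(1-3s^2)>0$. We have $x^+=(\lambda I_n+2\eta e_1e_1^\top)x-\eta r(x)$ and $\|r(x)\|\le\delta s$. Hence
\[
s\big[1+\eta(1-\delta-3s^2)\big]\le\|x^+\|\le s\big[1+\eta(3+\delta-3s^2)\big].
\]
Both bounds increase with $s$ on $[0,4/3]$, their derivatives being at least $1-16\eta$. The lower bound equals $s$ at $s=\sqrt{(1-\delta)/3}$, and the upper bound is less than $s$ at $s=4/3$. This proves (a).

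\medskip
(b) Write $x_\parallel=1-d$ and $\beta=\|x_\perp\|$, so that $\|x-e_1\|^2=d^2+\beta^2$. Expanding \eqref{eq:pop} gives
\[
\langle\nabla F(x),x-e_1\rangle=3x_\parallel(1+x_\parallel)d^2+(2-9d+6d^2)\beta^2+3\beta^4 .
\]
Since $x_\parallel\ge1/2$, the first term is at least $\frac94d^2$. Therefore
\[
\langle\nabla F(x),x-e_1\rangle-\tfrac34(d^2+\beta^2)\ge\big(\tfrac32d^2-4d\beta^2+3\beta^4\big)+\big(\tfrac54-5d+6d^2\big)\beta^2\ge0,
\]
as the two quadratics have discriminants $16-18$ and $25-30$. By \eqref{eq:lip}, it follows that $\langle G(x),x-e_1\rangle\ge0.74\|x-e_1\|^2$.

On the ball of radius $3/2$ about the origin, the eigenvalues of $\nabla^2F(x)=(3\|x\|^2-1)I_n+6xx^\top-2e_1e_1^\top$ lie in $[-3,19.25]$. With $\nabla F(e_1)=0$ and \eqref{eq:lip}, this gives $\|G(x)\|\le20\|x-e_1\|$. Since $\eta\le10^{-3}$, we conclude that
\[
\|x^+-e_1\|^2\le(1-1.48\eta+400\eta^2)\|x-e_1\|^2\le(1-\eta/2)^2\|x-e_1\|^2 ,
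\]
which is (b).\qed

\section{Proof of Lemma~\ref{lem:control}}\label{app:control}

For $1\le l\le m$, let $r^{(l)}(x):=r(x)-m^{-1}\phi_l(x)a_l$. This function does not involve $a_l$. Given a control, let $v^{t,(l)}$ be defined by \eqref{eq:control} with $r^{(l)}$ in place of $r$.

\paragraph{Step 1: stability.}
Assume $\cE$. By \eqref{eq:phi},
\begin{equation}\label{eq:one}
\|r(x)-r^{(l)}(x)\|\le\frac{3\mu^2\|a_l\|}{m}\,|a_l^\top x|\le\delta\,\frac{|a_l^\top x|}{\|a_l\|}\le\delta\|x\| .
\end{equation}
So $r$ and $r^{(l)}$ both have norm at most $6\delta$ on $\{\|x\|\le3\}$, a ball that contains $(p,v)$ whenever $|p|,\|v\|\le2$. As long as $\|v^t\|\le2$, one step therefore increases this norm by at most $8\eta\delta$, and likewise for $v^{t,(l)}$. Since $4/3+8\eta\delta T\le2$, all these vectors have norm at most $2$ up to time $T$.

On $\{\|v\|\le2\}$, each update map in \eqref{eq:control} is $(1+2\eta\delta)$-Lipschitz, and $(1+2\eta\delta)^T\le e^{2\eta}\le2$. Summing errors gives the following statement.
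\begin{itemize}
\item[($*$)] If a sequence in $\{\|v\|\le2\}$ satisfies the initial condition and each step of \eqref{eq:control} up to an error of norm at most $\kappa$, then it is within $2T\kappa$ of $v^t$ at every time $t<T$.
\end{itemize}

\paragraph{Step 2: a union bound over a grid.}
In this step we do not condition on $\cE$. Let $\Theta_0:=\Theta\cap m^{-2}\mathbb Z^{2T+1}$, which has at most $(5m^2)^{2T+1}\le m^{6T+3}$ points. Fix $\theta\in\Theta_0$, $t<T$ and $l$. The vector $(p_t,v^{t,(l)})$ is independent of $a_l$. By \eqref{eq:tail}, except with probability $2e^{-L^2/2}=2m^{-8T}$,
\begin{equation}\label{eq:A}
\big|a_l^\top(p_t,v^{t,(l)})\big|\le L\,\big\|(p_t,v^{t,(l)})\big\| .
\end{equation}
Now let $\theta\in\Theta_0$ be equatorial. For any $v$,
\[
r_\parallel(0,v)=\frac1m\sum_{i=1}^m\phi_i(0,v)\,a_{i,1},\qquad
r_\perp(0,v)=\frac1m\sum_{i=1}^m\phi_i(0,v)\,a_{i,\perp}-(3\|v\|^2-1)v .
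\]
Since $h$ is even, $\phi_i(0,v)$ depends on $a_i$ only through $|a_{i,1}|$ and $a_{i,\perp}$. Thus $v^t$ and all the $\phi_i(0,v^t)$ are functions of $\{|a_{j,1}|,a_{j,\perp}\}_{j\le m}$. Conditionally on these variables, the signs of the $a_{i,1}$ are independent and uniform. By \eqref{eq:tail} again, except with probability $2m^{-8T}$,
\begin{equation}\label{eq:B}
|r_\parallel(0,v^t)|\le\frac Lm\Big(\sum_{i=1}^ma_{i,1}^2\,\phi_i(0,v^t)^2\Big)^{1/2}.
\end{equation}
There are at most $(m+1)T\,m^{6T+3}\le m^{6T+5}$ instances of \eqref{eq:A} and \eqref{eq:B}. So all of them hold, together with $\cE$, with probability $1-O(m^{-10})$. We assume this from now on.

\paragraph{Step 3: the bounds on the grid.}
Let $\theta\in\Theta_0$. By Step 1, the right side of \eqref{eq:A} is at most $3L$. By \eqref{eq:one}, the sequence $v^{t,(l)}$ then satisfies \eqref{eq:control} up to errors of norm at most $\kappa=3\eta\delta L/\|a_l\|$. Statement ($*$) gives $\|v^t-v^{t,(l)}\|\le6\eta L/\|a_l\|$, and so
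\begin{equation}\label{eq:A2}
|a_l^\top(p_t,v^t)|\le3L+6\eta L\le4L .
\end{equation}
If $\theta$ is equatorial, put $w=(0,v^t)$ and note that $w^\top\bar M(e_1)w=\|w\|^2\le4$. By \eqref{eq:phi} and $\cE$,
\[
\sum_{i=1}^ma_{i,1}^2\phi_i(w)^2\le9\mu^4m\;w^\top M(e_1)w\le36(1+\delta/4)\mu^4m\le49\mu^4m .
\]
Hence \eqref{eq:B} gives
\begin{equation}\label{eq:B2}
|r_\parallel(0,v^t)|\le7L\mu^2/\sqrt m .
\end{equation}

\paragraph{Step 4: rounding.}
Given $\theta\in\Theta$, choose $\hat\theta\in\Theta_0$ within $m^{-2}$ of it in each coordinate, and equatorial if $\theta$ is. The sequence $\hat v^t$ generated by $\hat\theta$ satisfies the recursion for $\theta$ up to errors of norm at most $(2+\eta\delta)m^{-2}\le3m^{-2}$. By ($*$),
\[
\|(p_t,v^t)-(\hat p_t,\hat v^t)\|\le(6T+1)m^{-2}\le1/m .
\]
Passing from $\hat\theta$ to $\theta$ therefore adds at most $\|a_l\|/m\le1$ to the bound \eqref{eq:A2}, and at most $\delta/m$ to the bound \eqref{eq:B2}. Since $\mu=8L$, both parts of the lemma follow.\qed

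\end{document}
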